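# Independent Client Sampling Can Outpace Full Participation: Optimal Wall-Clock Time for Quadratic Losses with Equal Data Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client sampling in federated learning (FL) is usually treated as a trade: rounds become cheaper, but more of them are needed. We show that independent sampling with the standard unbiased aggregation rule can also reduce the number of rounds. We consider $N$ clients with equal data sizes and a quadratic global loss with condition number $\kappa$. We measure the worst-case expected wall-clock time until the squared gradient norm first falls from $\Delta$ to $\xi$. If client $j$ alone completes a round in time $\theta_j$, with $\theta_1\le\dots\le\theta_N$, the optimum over all fixed sampling probabilities and learning rates has order

$$\min_{1\le n\le N}\Big\{\frac{\kappa\theta_1}{n}+n\sum_{j=1}^n\frac{\theta_j}{j^2}\Big\}\log\frac{\Delta}{\xi}.$$

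The lower bound holds for every target. The upper bound holds in any dimension with heterogeneous, noisy gradients, provided that $\xi$ lies below $\Delta$ and above the heterogeneity-plus-noise level by a factor $(\log 8N\kappa)^{O(\log 2N)}$. On identical hardware, sampling at most one client per round on average then saves a factor of order $\min\{N,\sqrt\kappa\}$ in rounds over optimally tuned full participation.

## I. Introduction

In wireless FL, clients differ in computing speed and share a limited bandwidth, so a server rarely waits for all of them. It samples clients and reweights their updates to keep the aggregate unbiased. The sampling probabilities then affect both the length and the number of rounds.

Several works optimize these probabilities [1]–[5]. Geng et al. [1] let each client participate independently and account for both computation and communication times. They infer from their convergence bound that full participation needs the fewest rounds, so that sampling saves time only by shortening rounds. The other designs, and recent analyses such as [6], likewise treat sampling as a source of variance.

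A separate literature shows that irregular stepsizes accelerate gradient descent on quadratics. One can use Chebyshev stepsizes [7], suitably ordered to resist noise [8], or i.i.d. inverse stepsizes from the arcsine law [9], [10]. The closest work is by Altschuler and Parrilo [11], who extend the arcsine result to separable convex functions.

However, those methods choose their stepsizes freely. In [1], the effective stepsize is a sum of independent two-valued variables whose means are fixed by the data sizes. Moreover, a long step relies on the gradient of a single client, which may be slow, noisy and unrepresentative. We determine how much acceleration survives these constraints. Our contributions, for equal data sizes and a strongly convex quadratic global loss, are as follows:

- We prove a lower bound on the expected time to reach a target. It covers all fixed sampling probabilities, learning rates and hardware profiles (Theorem 1).
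- We construct probabilities that match it up to an absolute constant, for targets well separated from the initial gradient and the noise level (Theorem 2 and Corollary 1). On identical hardware they beat every design admitted by [1, Theorem 1] by a factor $\Omega(\min\{N,\sqrt\kappa\})$.
- For identical local losses and exact gradients, we show that sampling raises the learning-rate threshold for almost sure convergence by a factor of exactly $N$ (Theorem 3).

To our knowledge, acceleration by the sampling probabilities alone has not been shown before. The results concern the aggregation rule of [1], and do not limit servers that use momentum or other update rules.

## II. Model and Problem Formulation

We first recall the algorithm and time model of [1], and then state the problem. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

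### A. Independent Sampling as a Random Stepsize

The global loss is $F=\frac1N\sum_jF_j$. In round $r$, client $j$ participates if $\mathbb I_r^j=1$. The variables $\mathbb I_r^j\sim\mathrm{Bernoulli}(q_j)$ are independent, and $0<q_j\le1$. With learning rate $\eta>0$, the update is

$$x_{r+1}=x_r-\sum_{j=1}^N w_j\mathbb I_r^j\,g_j(x_r),\qquad w_j=\frac m{q_j},\quad m=\frac\eta N.\tag{1}$$

The effective stepsizes $h_r=\sum_jw_j\mathbb I_r^j$ are i.i.d. with mean $\eta$. We write $h$ for a generic copy.

**Assumption 1.** $F$ is quadratic on some $\mathbb R^d$, and its Hessian $H$ has spectrum in $[1/\kappa,1]$, where $\kappa\ge2$. Also, $\|\nabla F(x_0)\|^2\le\Delta$.

**Assumption 2.** Each $g_j(x)$ is unbiased for $\nabla F_j(x)$ with variance at most $\sigma^2$. It uses fresh randomness, independent of the sampling.

**Assumption 3.** $\|\nabla F_j(x)-\nabla F(x)\|\le\varepsilon$ for all $x$ and $j$.

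The last two assumptions are those of [1]. The local losses may be non-convex.

### B. Round Time

Client $j$ computes for time $\tau_j$ and needs time $t_j>0$ to upload over unit bandwidth. The bandwidth $f_{tot}$ is divided so that the sampled clients finish together. Thus a nonempty set $S$ takes the time $T(S)>\max_{j\in S}\tau_j$ that solves $\sum_{j\in S}t_j/(T(S)-\tau_j)=f_{tot}$. We set $T(\emptyset)=0$.

Put $\theta_j=\tau_j+t_j/f_{tot}$, and order the clients so that $\theta_1\le\dots\le\theta_N$. The defining equation gives

$$\max_{j\in S}\theta_j\le T(S)\le\sum_{j\in S}\theta_j.\tag{2}$$

### C. Problem Formulation

For $0<\xi<\Delta$, let $R_\xi$ be the first $r$ with $\|\nabla F(x_r)\|^2\le\xi$. By Wald's identity, used in the same way in [5], the expected time to reach the target is $E[R_\xi]\,E[T(S)]$. We study

$$\textbf{P:}\qquad\inf_{\mathbf q,\eta}\ \mathcal T(\mathbf q,\eta),\qquad \mathcal T(\mathbf q,\eta)=\sup E[R_\xi]\,E[T(S)],$$

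where the supremum is over all instances satisfying Assumptions 1–3. Define

$$\Psi=\min_{1\le n\le N}\Big\{\frac{\kappa\theta_1}n+n\sum_{j=1}^n\frac{\theta_j}{j^2}\Big\},\qquad\mathcal L=\log\frac\Delta\xi.\tag{3}$$

**Remark 1:** The experiments of [1] report the time to reach a target, whereas its analysis constrains the mean squared gradient norm. The distinction matters. For quadratic $F$, the mean $E[x_r]$ follows gradient descent with stepsize $\eta$. By Jensen's inequality, no $\mathbf q$ then beats noiseless full participation in mean square. Our designs can diverge in mean square because of rare trajectories, so we control a small fractional moment instead.

## III. Lower Bound on the Wall-Clock Time

We show that fast convergence forces the slower clients to participate with a minimum frequency. Testing a stepsize law against an arcsine-distributed instance is an idea from [11]. Here we apply it at a different curvature scale for each client.

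**Theorem 1.** For every $\mathbf q$, $\eta$ and $0<\xi<\Delta$,

$$\mathcal T(\mathbf q,\eta)\ge\max\Big\{\frac{\Psi}{90},\ \frac{\sigma}{12\sqrt\xi}\cdot\frac{\kappa\theta_1}N\Big\}\,\mathcal L.$$

Both bounds use instances with $F_j=F$ for all $j$. The first uses exact gradients.

*Proof.* Let $\bar R=\sup E[R_\xi]$, which we may assume finite. Let $P_j$ be the probability that some client of index at least $j$ participates in a round, with $P_{N+1}=0$.

*Step 1: stability.* If every $w_j\ge2$, then $|1-h|\ge1$ always, and the scalar instance $H=1$ never reaches the target. Hence some $w_j<2$, and $m=q_jw_j\le2P_1$.

*Step 2: test instances.* We use a classical fact [12]. If $Y$ has the arcsine law on $[a,b]$, where $0<a<b$, then $h\mapsto E\log|Y-h|$ is continuous and attains its minimum everywhere on $[a,b]$. Its value at $0$ exceeds that minimum by $\log\frac{\sqrt{b/a}+1}{\sqrt{b/a}-1}$.

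Take $[a,b]=[1/\ell,\kappa]$ with $\ell\in[2/\kappa,1]$. The excess is then less than $3/\sqrt{\kappa\ell}$. Since the function is concave on $[0,1/\ell]$, every fixed $h>0$ satisfies

$$E\log|1-h/Y|>-\frac3{\sqrt{\kappa\ell}}\min\{1,\ell h\}.$$

The stepsize takes finitely many values. By the law of large numbers, there are points $Y_1,\dots,Y_d$ whose empirical average satisfies this inequality at all the positive values.

Let $H=\mathrm{diag}(1/Y_i)$, and let every coordinate of $\nabla F(x_0)$ equal $\sqrt{\Delta/d}$. The AM–GM inequality gives

$$\|\nabla F(x_R)\|^2\ge\Delta\exp\Big(-\frac6{\sqrt{\kappa\ell}}\sum_{r<R}\min\{1,\ell h_r\}\Big).$$

Setting $R=R_\xi$ and applying Wald's identity, we get

$$\mathcal L\le\frac{6\bar R}{\sqrt{\kappa\ell}}\,E\min\{1,\ell h\}.\tag{4}$$

*Step 3: participation of slow clients.* For $1\le j\le N+1$, choose $\ell=\max\{2/\kappa,\,P_j/(jP_1)\}$. By Step 1,

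$$E\min\{1,\ell h\}\le\ell(j-1)m+P_j\le3\ell jP_1.$$

Put $X=\kappa\mathcal L/(36\bar RP_1)$. Then (4) gives $2X\le j\sqrt{\kappa\ell}$. If $j\le X$, this forces $\kappa\ell\ge4$, so $\ell=P_j/(jP_1)$. Rearranging,

$$\bar RP_j\ge\frac{X\mathcal L}{9j}.\tag{5}$$

Since $P_{N+1}=0$, it follows that $X<N+1$.

*Step 4: cost.* By (2), $\mathcal T\ge\bar RP_1\theta_1=\kappa\theta_1\mathcal L/(36X)$. If $X<1$, the first bound follows from $\Psi\le(\kappa+1)\theta_1$.

Otherwise let $n=\lfloor X\rfloor$, so that $\mathcal T\ge\kappa\theta_1\mathcal L/(72n)$. With $\theta_0=0$, (2), (5) and summation by parts also give

$$\mathcal T\ge\bar R\sum_{j\le n}(\theta_j-\theta_{j-1})P_j\ge\frac{n\mathcal L}9\sum_{j\le n}\frac{\theta_j-\theta_{j-1}}j\ge\frac{n\mathcal L}{18}\sum_{j\le n}\frac{\theta_j}{j^2}.$$

Together these yield $90\,\mathcal T\ge\Psi\mathcal L$.

*Step 5: noise.* Let $\sigma>0$, and suppose that every $w_j\ge\sqrt{2\xi}/\sigma$. Take $H=I_d$ and independent noise $\mathcal N(0,\sigma^2I_d/d)$. After a nonempty round, the gradient is conditionally an isotropic Gaussian with variance at least $2\xi/d$ per coordinate. It meets the target with probability at most $\Pr(\chi_d^2\le d/2)$. This tends to zero as $d\to\infty$, contradicting $\bar R<\infty$.

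Hence $m\le P_1\sqrt{2\xi}/\sigma$. Now (4) with $\ell=2/\kappa$ gives

$$\mathcal L\le\frac{6\sqrt2\,\bar RNm}\kappa\le\frac{12\bar RP_1N\sqrt\xi}{\sigma\kappa}.$$

The second bound follows from $\mathcal T\ge\bar RP_1\theta_1$. ∎

## IV. Order-Optimal Independent Sampling

We first prove two estimates. We then give the sampling probabilities, show that one round contracts at every curvature, and bound the total time.

### A. Two Moment Estimates

Fix $s\in(0,1/20]$ and put $p=2/(1-2s)\in(2,20/9]$. For $u>0$ and $0\le\omega\le1/5$, define

$$\rho_\omega(u)=|1-ue^{\mathrm i\omega}|,\qquad G_\omega(u)=\frac{\rho_\omega(u)^s-1}{su}.$$

The small rotation removes the singularity at $u=1$, since $\rho_\omega(u)\asymp|1-u|+\omega$.

The quantity $(x^s-1)/s$ increases with $s$. Comparison with exponent $2$ gives $G_\omega(u)\le u/2-\cos\omega$. For $u\ge1$ we have $\rho_\omega(u)\le u$, and we compare with exponents $1/2$ and $1/4$. This gives

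$$G_\omega(u)\le\begin{cases}-0.9,&u\le1/10,\\ 0,&u\le1,\\ \min\{1/2,\ 4u^{-3/4}\},&\text{all }u>0.\end{cases}\tag{6}$$

The first estimate controls rounds in which several clients participate.

**Lemma 1.** Let $z_j\ne1$ be complex, and let $\mathbb I^j\sim\mathrm{Bernoulli}(q_j)$ be independent with $q_j\le1/2$. Put $B=2\sum_jq_j|z_j|^{3/4}|1-z_j|^{s-3/4}$. Then

$$\frac1s\log E\Big|1-\sum_j\mathbb I^jz_j\Big|^s\le\sum_jq_j\frac{|1-z_j|^s-1}s+B^2e^B.$$

*Proof.* Write $y_A=\prod_{j\in A}z_j/(1-z_j)$. Expanding $1/(1-z_j)=1+y_{\{j\}}$ shows that, for every set $S$,

$$1-\sum_{j\in S}z_j=\prod_{j\in S}(1-z_j)\sum_{A\subseteq S}(1-|A|)\,y_A.$$

For $Q\ge0$ we have $(1+Q)^s\le(1+Q^{3/4})^{4s/3}\le1+\frac43sQ^{3/4}$. Subadditivity of $x^{3/4}$ therefore gives

$$\Big|1-\sum_{j\in S}z_j\Big|^s\le\prod_{j\in S}|1-z_j|^s\Big(1+\frac{4s}3\sum_{A\subseteq S,\,|A|\ge2}(|A|-1)|y_A|^{3/4}\Big).$$

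Let $\mu_j=1+q_j(|1-z_j|^s-1)\ge1/2$. By independence, the expectation of the right side is at most

$$\prod_j\mu_j\cdot\Big(1+\frac{4s}3\sum_{l\ge2}\frac{(l-1)B^l}{l!}\Big)\le\prod_j\mu_j\cdot(1+sB^2e^B).$$

Take logarithms and use $\log(1+x)\le x$. ∎

The second estimate explains why weights that grow almost quadratically accelerate convergence.

**Lemma 2.** There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\beta\le1$, let $\beta/10\le\omega\le1/5$, and let $K\ge1/\beta$ be an integer. Put $u_i=(\beta(i-\frac12))^p$. Then

$$\beta\sum_{i=1}^KG_\omega(u_i)\le-c_0\big(s+(\beta K)^{1-p}\big)+C_0\omega,\tag{7}$$

$$\beta\sum_{i=1}^Ku_i^{-1/4}\rho_\omega(u_i)^{s-3/4}\le C_0.\tag{8}$$

*Proof.* Let $\phi_\omega(v)=G_\omega(v^p)$ and $V=\beta K\ge1$. The left side of (7) is the midpoint rule for $\int_0^V\phi_\omega$.

*The unrotated integral.* Substitute $u=v^p$ and split at $u=1$. With the analytically continued Beta function $\mathrm B$ and the reflection formula,

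$$\begin{aligned}ps\int_0^\infty\phi_0&=\int_0^\infty\frac{|1-u|^s-1}{u^{3/2+s}}\,du\\&=\mathrm B(-\tfrac12-s,1+s)+\mathrm B(\tfrac12,1+s)\\&=\mathrm B(\tfrac12,1+s)\Big(1-\frac1{\cos\pi s}\Big)\le-cs^2.\end{aligned}$$

If $V^p\le2$, then $\int_0^V\phi_0\le-1$, because $\phi_0\le-1$ on $(0,1]$ and $\phi_0\le0$ up to $V$. If $V^p>2$, then $\phi_0\ge0$ beyond $V$ and $\phi_0(v)\ge v^{-p}$ beyond $2V$, so $\int_V^\infty\phi_0\ge cV^{1-p}$. In both cases,

$$\int_0^V\phi_0\le-c(s+V^{1-p}).$$

*The rotation error.* Since $\rho_0^2\le\rho_\omega^2\le(1-u)^2+u\omega^2$,

$$0\le G_\omega(u)-G_0(u)\le\frac{(1+u)^s}{2u}\log\Big(1+\frac{u\omega^2}{(1-u)^2}\Big).$$

The right side is at most $C\omega^2$ for $u\le1/2$, and at most $C\omega^2u^{s-2}$ for $u\ge2$. Its integral over $[1/2,2]$ is at most $C\omega$. Hence $\int_0^\infty(\phi_\omega-\phi_0)\le C\omega$.

*The quadrature error.* The function $f=(\rho_\omega^s-1)/s$ has derivative $f'=\rho_\omega^{s-2}(u-\cos\omega)$. It satisfies

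$$|f|\le|\log\rho_\omega|\max\{1,\rho_\omega^s\},\qquad|f'|\le\rho_\omega^{s-1},\qquad|f''|\le\rho_\omega^{s-2}.$$

With $u=v^p$, there are three ranges:

- For $u\le1/2$, the function $G_\omega(u)=\int_0^1f'(tu)\,dt$ has two uniformly bounded derivatives. Since $p\ge2$, we get $|\phi_\omega''|\le C$.
- For $1/2\le u\le2$, we get $|\phi_\omega''|\le C/((1-u)^2+\omega^2)$.
- For $u\ge2$, we get $|\phi_\omega''|\le Cv^{-2}u^{-3/4}$.

The midpoint error is thus at most $\frac{\beta^2}8\int_0^\infty|\phi_\omega''|\le C\beta^2/\omega\le C\omega$. This proves (7).

For (8), consider $v\in[\beta(i-\frac12),\beta i]$. On this interval $v$ varies by a factor of at most $2$. The quantity $|1-v^p|+\omega$ also varies by a bounded factor. Indeed, if $\beta i\le4$ then $v^p$ changes by at most $C\omega$, and otherwise $|1-v^p|\asymp v^p$. The left side of (8) is therefore at most

$$C\int_0^\infty v^{-p/4}|1-v^p|^{s-3/4}\,dv.$$

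This is bounded uniformly in $s$, since $p/4\le5/9$ and $p(1-s)\ge1.9$. ∎

### B. The Sampling Probabilities

Set $\Gamma=10^4$ and $k=\lceil28+C_0\rceil$. Let $m\le1/20$ be a small absolute constant, fixed in the proof of Lemma 3.

**Algorithm 1: Independent sampling for acceleration**

*Input:* $\kappa$, $s$ and $\theta_1\le\dots\le\theta_N$.

1. Let $n$ attain the minimum in (3). Put $K=\min\{n-k,\ \lfloor(\kappa\Gamma^{-k})^{1/p}\rfloor\}$ and $w_1=1/10$.
2. If $K\ge1$, call clients $1,\dots,k+K$ active. Put $W=\kappa/K^p\ge\Gamma^k$ and
$$w_j=W\Gamma^{j-k-2}\quad(2\le j\le k),\qquad w_{k+i}=W(i-\tfrac12)^p\quad(1\le i\le K).$$
3. If $K<1$, call only client 1 active and reset $K=1$.
4. Give all other clients a weight $w_\infty$ that is sufficiently large in terms of $N,\kappa,s$ and $\theta_N/\theta_1$.
5. Return $\eta=mN$ and $q_j=m/w_j$.

The fastest client damps the large curvatures. The last $K$ active clients supply the long steps that make progress at small curvatures. Clients $2,\dots,k$ absorb the discretization error of Lemma 2. Their widely separated scales resemble the telescopic integrators of Gear and Kevrekidis [13].

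### C. Contraction in One Round

For $\lambda\in[1/\kappa,1]$, let $\beta=(\lambda W)^{1/p}$, or $\beta=1$ if only client 1 is active. Define

$$\omega_0=s\min\Big\{1,\frac{c_0}{2C_0}\Big\},\qquad\omega=\omega_0+\frac{\min\{1,\beta\}}{10},\qquad b=\frac\lambda{\min\{1,\beta\}}.$$

Also let $\chi(x)=\min\{x,x^{1/4}\}$. This function is subadditive, and $\chi(ax)\le a^{1/4}\chi(x)$ for $0\le a\le1$.

**Lemma 3.** The output of Algorithm 1 has $\sum_jq_j\le1$. For every $\lambda\in[1/\kappa,1]$,

$$E|1-\lambda e^{\mathrm i\omega}h|^s\le e^{-s\delta},\qquad E\chi(\lambda h)\le Cb,$$

where $\delta=c(sb+K/\kappa)\le1$.

*Proof.* First include only the active clients. Apply Lemma 1 with $z_j=\lambda w_je^{\mathrm i\omega}$. Its main term is $m\lambda\Sigma$, where $\Sigma=\sum_jG_\omega(\lambda w_j)$. We claim that

$$\lambda\Sigma\le-c(\lambda+sb+K/\kappa),\qquad B\le Cm\sqrt\lambda,\tag{9}$$

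with constants independent of $m$. If only client 1 is active, both claims are immediate from (6) and $\lambda w_1\le1/10$. Assume otherwise.

*The main term.* Since $\sum_i(i-\frac12)^{-3p/4}\le6$, (6) shows that the last $K$ active clients contribute at most $24(\lambda W)^{-3/4}$ to $\Sigma$.

- Suppose $\lambda W\ge\Gamma$. Client 1 contributes at most $-0.9$. Among clients $2,\dots,k$, at most one has $\lambda w_j\in(1,\Gamma]$, and those above $\Gamma$ contribute less than $0.005$ in total. Hence $\Sigma\le-0.9+0.5+0.005+0.024<-1/3$.
- Suppose $1\le\lambda W<\Gamma$. The first $k$ clients have $\lambda w_j\le1/10$, so $\Sigma\le-0.9k+24\le-1$.
- Suppose $\lambda W<1$. The first $k$ clients again have $\lambda w_j\le1/10$. Since $\beta K=(\lambda\kappa)^{1/p}\ge1$, (7) gives
$$\Sigma\le-1-\frac{c_0}{2\beta}\big(s+(\beta K)^{1-p}\big).$$

In the first two cases, $b=\lambda\ge1/W\ge K/\kappa$. In the third, $b=\lambda/\beta$ and $b(\beta K)^{1-p}=K/\kappa$. This proves the first claim in (9).

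*The error term.* Write $B=2m\sum_j\psi(\lambda w_j)/w_j$, where $\psi(u)=u^{3/4}\rho_\omega(u)^{s-3/4}$. If $\omega\ge1/10$ or $u\le1/10$, then $\rho_\omega(u)\asymp1+u$, so $\psi(u)\le C\min\{u^{1/2},u^{1/4}\}$.

This always applies to the first $k$ clients, which contribute at most $Cm\sqrt\lambda$ to $B$. If $\lambda W\ge1$, it also applies to the last $K$, which contribute at most $Cm(\lambda W)^{1/4}/W\le Cm\sqrt\lambda$. If $\lambda W<1$, (8) bounds their contribution by $Cm\lambda/\beta\le Cm\sqrt\lambda$, because $\beta\ge\sqrt\lambda$. This proves (9).

Now fix $m$ so small that $B^2e^B$ is at most half the magnitude of the main term. We may also require $\sum_jq_j\le Cm\le1/2$. Lemma 1 then gives the first inequality. Since $b\le1$ and $K\le\kappa$, we can take $\delta\le1$.

For the second inequality, subadditivity gives

$$E\chi(\lambda h)\le m\lambda\Big(k+\sum_{i\ge1}\min\big\{1,(\beta(i-\tfrac12))^{-3p/4}\big\}\Big)\le Cb.$$

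Finally, the inactive clients add at most $Nw_\infty^{-3/4}$ to each expectation and to $\sum_jq_j$. Since $b,\delta\ge c/\kappa$, a large $w_\infty$ makes this negligible after adjusting $c$ and $C$. ∎

### D. Bounding the Wall-Clock Time

**Theorem 2.** Let Assumptions 1–3 hold, let $s\in(0,1/20]$, and put $\Lambda=(Cs^{-2}\log\kappa)^{8/s}$. If $\Lambda(\varepsilon^2+\sigma^2)\le\xi<\Delta$, the output of Algorithm 1 satisfies

$$\mathcal T(\mathbf q,\eta)\le CN^{5s}\,\Psi\log\frac{\Lambda\Delta}\xi.$$

The expected number of rounds, including empty ones, is at most $R^*=CN^{5s}(\Psi/\theta_1)\log(\Lambda\Delta/\xi)$. For each fixed $R\ge R^*$, the iterate $x_R$ meets the target with probability at least $3/4$.

*Proof.* Put $\nu^2=\varepsilon^2+\sigma^2$ and $e_{j,r}=g_j(x_r)-\nabla F(x_r)$. By (1),

$$\nabla F(x_{r+1})=(I-h_rH)\nabla F(x_r)-H\sum_jw_j\mathbb I_r^je_{j,r}.$$

*Step 1: spectral bands.* Cover $[1/\kappa,1]$ by at most $Cs^{-2}\log\kappa$ disjoint bands $(\lambda\cos\omega_0,\lambda]$ with $\lambda\in[1/\kappa,1]$. Fix one band, with its values of $\omega$, $b$ and $\delta$. Let $M_r=|1-\lambda e^{\mathrm i\omega}h_r|$. Every $\ell$ in the band satisfies

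$$M_r^2-(1-\ell h_r)^2=2h_r(\ell-\lambda\cos\omega)+h_r^2(\lambda^2-\ell^2)\ge0.$$

Let $y_r$ be the norm of the projection of $\nabla F(x_r)$ onto the eigenspaces in the band. Then

$$y_{r+1}\le M_ry_r+\lambda\sum_jw_j\mathbb I_r^j\|e_{j,r}\|.$$

*Step 2: accumulated noise.* Condition on the collection $\mathbb I$ of all sampling variables. Each $\|e_{j,r}\|$ has conditional mean at most $\nu$. Unrolling the recursion gives

$$E[y_R\mid\mathbb I]\le y_0\prod_{r<R}M_r+\nu Z_1Z_2,$$

where

$$Z_1=\max_{0\le l<R}e^{\delta l}M_{R-1}\cdots M_{R-l},\qquad Z_2=\sum_{l<R}e^{-\delta l}\lambda h_{R-1-l}.$$

By Lemma 3, the $s$-th powers of the terms defining $Z_1$ form a nonnegative supermartingale in $l$ that starts at $1$. Ville's maximal inequality gives $\Pr(Z_1^s>x)\le1/x$, so $EZ_1^{s/2}\le2$. Lemma 3 also gives

$$EZ_2^{1/4}\le1+E\chi(Z_2)\le1+Cb\sum_{l\ge0}e^{-\delta l/4}\le C/s.$$

Hence $EZ_2^{s/2}\le(C/s)^{2s}\le C$. By the Jensen and Cauchy–Schwarz inequalities,

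$$Ey_R^{s/4}\le e^{-s\delta R/4}y_0^{s/4}+C\nu^{s/4}.$$

Let $V_r=\|\nabla F(x_r)\|^{s/4}$. Summing over the bands shows that, from any starting point,

$$EV_R\le D\big(e^{-csKR/\kappa}V_0+\nu^{s/4}\big),\qquad D=Cs^{-2}\log\kappa.\tag{10}$$

*Step 3: number of rounds.* Take $\Lambda=(8D)^{8/s}$ and $\zeta=\xi^{s/8}$, so that $D\nu^{s/4}\le\zeta/8$. With $c$ as in (10), set

$$R_0=\Big\lceil\frac{\kappa\log\Lambda}{8cK}\Big\rceil,\qquad R_1=R_0+\Big\lceil\frac{\kappa\mathcal L}{8cK}\Big\rceil.$$

For $R\ge R_1$, (10) gives $EV_R\le\zeta/4$, and therefore $\Pr(V_R>\zeta)\le1/4$.

Whenever $V_r>\zeta$, (10) also bounds the conditional mean of $V_{r+R_0}$ by $V_r/8+\zeta/8\le V_r/4$. Induction and Markov's inequality give $\Pr(R_\xi>R_1+iR_0)\le4^{-i-1}$. Thus

$$E[R_\xi]\le R_1+R_0\le C\frac\kappa K\log\frac{\Lambda\Delta}\xi.$$

*Step 4: cost.* By (2), $E[T(S)]\le\sum_jq_j\theta_j$. Since $q_1$ is an absolute constant, all the claims follow once we show that

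$$\frac\kappa K\sum_jq_j\theta_j\le CN^{5s}\Psi.\tag{11}$$

For large $w_\infty$, the inactive clients contribute at most $\theta_1$ to the sum. If only client 1 is active, then $n\le k$ or $\kappa<\Gamma^k$. In either case $\kappa\theta_1\le C\Psi$, which gives (11).

Otherwise $w_j\ge cWj^2$ for $2\le j\le k+K$, and $k+K\le n$. The left side of (11) is then at most

$$C\Big(\frac{\kappa\theta_1}K+K^{p-1}\sum_{j\le n}\frac{\theta_j}{j^2}\Big).$$

The second term is at most $N^{5s}\Psi$, since $p-2\le5s$. If $K=n-k$, then $K\ge n/(k+1)$ and the first term is at most $C\Psi$. If not, then $\kappa\le CK^p$, and the first term is at most a constant times the second. ∎

Combining Theorems 1 and 2 with $s=1/(20+\log N)$ determines the value of **P**.

**Corollary 1.** There is a factor $\Lambda=(\log8N\kappa)^{O(\log2N)}$ such that, whenever $\Lambda(\varepsilon^2+\sigma^2)\le\xi\le\Delta/\Lambda$,

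$$\inf_{\mathbf q,\eta}\mathcal T(\mathbf q,\eta)\asymp\Psi\log\frac\Delta\xi.$$

**Remark 2:** The optimization in [1] assumes $\xi>\varepsilon^2+\sigma^2$. For fixed $s$, our condition on the noise is stronger by a factor polylogarithmic in $\kappa$. Some such condition is necessary. With identical hardware and $N\le\sqrt\kappa$, the second bound of Theorem 1 has order $(\sigma/\sqrt\xi)\Psi\mathcal L$, which is much larger than $\Psi\mathcal L$ when $\xi\ll\sigma^2$.

## V. Examples and Comparison

### A. Comparison with Existing Designs

Under full participation, one of the curvatures $1$ and $1/\kappa$ contracts by a factor no better than $(\kappa-1)/(\kappa+1)$ per round. At least $(\kappa-1)\mathcal L/4$ rounds are therefore needed in the worst case, whatever the learning rate.

For equal data sizes and unit smoothness, the stepsize condition of [1, Theorem 1] reads $\sum_jw_j\le1/4$. At curvature $1/\kappa$, a nonempty round then reduces $\log\|\nabla F\|^2$ by at most $2/(3\kappa)$. Every design admitted there consequently has $\mathcal T\ge\frac32\kappa\theta_1\mathcal L$.

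In the range of Corollary 1, Algorithm 1 replaces $\kappa\theta_1$ by $\Psi$. Table I evaluates (3) for several hardware profiles.

**Table I.** Order of $\Psi$ when $\theta_1=1$. Constants may depend on $\gamma$.

| Hardware | Order of $\Psi$ |
|---|---|
| Identical, $\theta_j=1$ | $\kappa/N+\sqrt\kappa$ |
| $\theta_j=j^\gamma$ with $0<\gamma<1$ | $\kappa/N+\sqrt\kappa$ |
| $\theta_j=j^\gamma$ with $\gamma>1$ | $\kappa/N+\kappa^{\gamma/(1+\gamma)}$ |
| $\theta_j=M$ for $j\ge2$, with $1\le M\le\kappa$ | $\kappa/N+\sqrt{\kappa M}$ |

By the last row, a large group of stragglers is useful whenever $M\ll\kappa$, even if they hold exactly the same data as the fast client.

### B. The Exact Stability Threshold

The constants in Algorithm 1 were chosen for the proof and are far too large for practice. The effect itself already appears with two clients.

**Theorem 3.** Suppose that $F_j=F$ is quadratic and gradients are exact. There is a $\mathbf q$ for which (1) converges almost surely to the minimizer, for every $x_0$ and every $H$ with spectrum in $(0,1]$, if and only if $\eta<2N$. This $\mathbf q$ can be chosen so that, for all sufficiently large $\kappa$ and all spectra in $[1/\kappa,1]$,

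$$\limsup_{r\to\infty}\frac1r\log\|\nabla F(x_r)\|\le-\frac\eta\kappa\quad\text{almost surely}.$$

*Proof.* If $\eta\ge2N$, then every $w_j\ge2$, and Step 1 of Theorem 1 applies.

Let $m=\eta/N<2$ and $U(\lambda)=E\log|1-\lambda h|$. We add clients one at a time, maintaining $U(\lambda)\le-\gamma\lambda$ on $(0,1]$ for some $\gamma>0$. For the first client, take $q_1=1$.

Suppose the property holds for the stepsize $h$ of $n$ clients, and put $\lambda_0=\min\{1,1/\max h\}$. A new client with weight $w$ and probability $q=m/w$ changes $U$ to

$$(1-q)U(\lambda)+qE\log|1-\lambda(h+w)|.$$

For $\lambda\le\lambda_0$, we have $U(\lambda)\le-nm\lambda$. Since $\log|1-x|\le x/e$ for $x\ge0$, the second term is at most $\lambda(qnm+m)/e$. The total is at most $-nm\lambda/2$ for large $w$.

For $\lambda\ge\lambda_0$, the second term is at most $q\log(1+\max h+w)$, which tends to zero as $w\to\infty$. This completes the induction.

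With all $N$ clients, $U(\lambda)\le-\eta\lambda$ near zero, and $U$ is bounded above by a negative constant elsewhere. Thus $U\le-\eta/\kappa$ on $[1/\kappa,1]$ for large $\kappa$. Both claims follow from the strong law of large numbers in each eigendirection. ∎

Full participation has threshold $2$, and its best exponent is asymptotic to $2/\kappa$. For a concrete comparison, take $N=2$, $\eta=3$ and $\mathbf q=(1,0.1)$. Then

$$U(\lambda)=0.9\log|1-1.5\lambda|+0.1\log|1-16.5\lambda|.$$

This is at most $-3\lambda$ for $\lambda\le1/16.5$, at most $-0.74\lambda$ for $\lambda\le2/3$, and at most $-0.34$ on $[2/3,1]$. At $\kappa=100$ the exponent is at least $0.03$, against about $0.02$ for optimally tuned full participation.

## VI. Conclusion

For quadratic global losses and equal data sizes, we determined up to constants the least expected wall-clock time that fixed independent sampling can achieve, for targets well separated from the initial gradient and the noise level. The optimal designs use rarely sampled clients as a source of long steps, a benefit that mean-square analysis cannot detect. It remains open to determine the optimum for unequal data sizes, for targets near or below the noise level, and for non-quadratic global losses.

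## References

[1] J. Geng, Y. Hou, X. Tao, J. Wang, and B. Luo, "Adaptive federated learning in heterogeneous wireless networks with independent sampling," arXiv:2402.10097, 2024.

[2] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Tackling system and statistical heterogeneity for federated learning with adaptive client sampling," *IEEE INFOCOM*, 2022.

[3] J. Perazzone, S. Wang, M. Ji, and K. S. Chan, "Communication-efficient device scheduling for federated learning using stochastic optimization," *IEEE INFOCOM*, 2022.

[4] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *Trans. Mach. Learn. Res.*, 2022.

[5] Y. Lin and Z. Ding, "Tail-latency-aware federated learning with pinching antenna: Latency, participation, and placement," arXiv:2601.18097, 2026.

[6] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under the ABC variance condition," arXiv:2611.14239, 2026.

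[7] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, 1953.

[8] N. Agarwal, S. Goel, and C. Zhang, "Acceleration via fractal learning rate schedules," *ICML*, 2021.

[9] L. Pronzato and A. Zhigljavsky, "Gradient algorithms for quadratic optimization with fast convergence rates," *Comput. Optim. Appl.*, 2011.

[10] Z. Kalousek, "Steepest descent method with random step lengths," *Found. Comput. Math.*, 2017.

[11] J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790, 2024.

[12] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[13] C. W. Gear and I. G. Kevrekidis, "Telescopic projective methods for parabolic differential equations," *J. Comput. Phys.*, 2003.
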